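\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\tG}{\mathsf{G}}
\newcommand{\tT}{\mathsf{T}}
\newcommand{\tX}{\mathsf{X}}
\newcommand{\tZ}{\mathsf{Z}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ssc}{s_{\mathrm{sc}}}
\newcommand{\musc}{\mu_{\mathrm{sc}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Mat}{Mat}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{tr}

\title{A Gaussian Comparison Proof of the Phase Transition\\ in Symmetric Tensor Unfolding}
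\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{SMG} on the square unfolding of a spiked symmetric Gaussian tensor $\tX=\lambda\,v^{\otimes p}+\tZ$. It yields the sharp threshold and the almost sure limits of the leading eigenvalue and overlap, for every even order and every signal, the critical case included. The idea is to place the quadratic form of the unfolded noise between two simpler Gaussian processes by the Sudakov--Fernique inequality. The lower one comes from an ordinary GOE matrix. The upper one is a linear form with a cubic correction, which absorbs all the dependencies due to symmetry and has a negligible maximum. The proof of the transition uses no resolvent, moment expansion or free probability. We also rederive the deterministic equivalent, and we prove that recursive unfolding recovers the signal exactly above the threshold, as Szwagier et al.\ conjectured.
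\end{abstract}

\section{Introduction}

Fix an even order $p=2q$ and suppose that one observes
\begin{equation}\label{eq:model}
\tX\coloneqq\lambda\,v^{\otimes p}+\tZ,
\qquad
\tZ\coloneqq\frac1{p!}\sqrt{\frac pn}\sum_{\pi\in\mathfrak S_p}\tG^\pi .
\end{equation}
Here $v\in\R^n$ is an unknown unit vector, $\lambda$ is the signal strength, the entries of $\tG\in(\R^n)^{\otimes p}$ are independent $\mathcal N(0,1)$ variables, and $\tG^\pi$ is $\tG$ with its indices permuted by $\pi$. The \emph{unfolding algorithm} arranges $\tX$ as an $n^q\times n^q$ matrix and returns a leading eigenvector as an estimate of $v^{\otimes q}$. Our aim is to compute its accuracy as $n\to\infty$ with as few tools as possible.

\subsection{Motivation}

Model~\eqref{eq:model}, due to \citet{MR}, is the basic model of \emph{Tensor PCA}. Unfolding is among its simplest estimators, and it is a common starting point for iterative methods. When the noise has independent entries, the unfolded tensor is a classical spiked matrix. When the noise is symmetric, each Gaussian variable appears in several rows and columns, and the classical theorems no longer apply. The limiting formulas are nevertheless those of a spiked Wigner matrix. One would like a direct reason for this.

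\subsection{State of the Art}

The eigenvalue transition of spiked matrices was found by \citet{BBP}; see \citet{BGN} for additive perturbations and overlaps. For tensor unfolding, \citet{MR} located the transition under asymmetric noise. Under symmetric noise, they determined the norm of the unfolding up to a constant factor.

\citet{SMG} obtained the sharp result for~\eqref{eq:model}, in three stages. They first derive a deterministic equivalent of the resolvent, using Stein's lemma, an estimate on the terms created by the symmetries and the Nash--Poincar\'e inequality. They then locate the edge of the noise spectrum by a Wick expansion of moments of order $\log n$. Finally, they treat the spike by a determinant identity and a contour integral, and they invoke a deformation result for Wigner matrices for the subcritical overlap.

A second route goes through \emph{intrinsic freeness} \citep{BBvH}. \citet[Theorem~3.1]{BCSvH} prove the transition for a large class of isotropic Gaussian matrices, and the present case can be deduced after a variance computation. The difficulty then lies in the general theorem, which rests on interpolation with a free semicircular model, ultracontractive estimates and Lehner's formula. More recently, \citet{BKNPW} obtained sharp upper bounds on the norm through operators on Fock spaces.

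The works closest to ours in method use Gaussian comparison. Bounding the largest eigenvalue of the Gaussian Orthogonal Ensemble (GOE) by a linear process is classical \citep[Theorem~II.11]{DS}. \citet[Section~2]{MR} apply the Sudakov--Fernique inequality in the presence of a spike, and their bound is sharp for $p=2$. \citet{CY} use it to get sharp one-sided edge bounds for block Gaussian matrices with positive semidefinite coefficients. For the unfolding with $p\ge4$, comparison with the usual linear process fails (Example~\ref{ex:linear}).

\subsection{Contributions}

We show that a cubic correction repairs the comparison, and that this is enough for a complete proof. After normalization, the unfolded tensor is $M+\tau uu^\top$, where $M$ is the noise and $u=v^{\otimes q}$. One variance identity places the process $\ip x{Mx}$ between two simpler ones. In the presence of the spike, both lead to the value
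\begin{equation}\label{eq:rho}
\rho(\tau)\coloneqq\max_{0\le t\le1}\bigl\{\tau(1-t^2)+2t\bigr\}
=\begin{cases}2&\text{if }\tau\le1,\\ \tau+\tau^{-1}&\text{if }\tau>1.\end{cases}
\end{equation}
The leading eigenvalue therefore tends to $\rho(\tau)$, and by convexity the squared overlap tends to $\rho'(\tau)$. The edge, the outlier and the critical case are treated at once. We rely on three textbook Gaussian inequalities, and assume neither the semicircle law nor the matrix case $p=2$.

To our knowledge, the cubic comparison process and the resulting two-sided argument are new. The other ingredients are borrowed. The variance identity is the tensor form of the identity behind Bombieri's inequality for products of polynomials \citep{BBEM,Reznick}. The tridiagonal form of the GOE is due to \citet{Trotter} and was applied to spiked matrices by \citet{BV}. Reading the overlap from the derivative of the eigenvalue is a standard device, used in this context by \citet[Theorem~2.9]{BCSvH}. We include proofs of all three.

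Section~\ref{sec:prelim} sets up the model and the tools. Section~\ref{sec:results} states the results, and Section~\ref{sec:discussion} comments on their scope. The phase transition is proved in Appendices~\ref{app:variance}--\ref{app:transition}. The rest is complementary: Appendix~\ref{app:DE} gives the deterministic equivalent, and Appendix~\ref{app:recursive} treats recursive unfolding.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

For vectors, matrices and tensors alike, $\ip\cdot\cdot$ and $\|\cdot\|$ denote the entrywise inner product and the Euclidean (Frobenius) norm. The operator norm is $\|\cdot\|_\op$. We write $\chi_k$ for the length of a standard Gaussian vector in $\R^k$. The integer $q\ge1$ is fixed, and implicit constants may depend on it. Limits are taken as $n\to\infty$. The signal $v=v_n$ is any deterministic sequence of unit vectors, and almost sure statements hold for any coupling of the tensors across $n$.

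\subsection{Symmetric Tensors}

On tensors of a given order, let $\Pi$ be the average over all permutations of the indices. This is the orthogonal projection onto symmetric tensors. We identify $(\R^n)^{\otimes q}$ with $\R^{n^q}$, and denote by $V\coloneqq\Sym^q(\R^n)$ its symmetric subspace and by $\bS$ the unit sphere of $V$. Set
\[
d\coloneqq\dim V=\binom{n+q-1}q,\qquad N\coloneqq\frac{n^q}{q!},
\qquad\text{so that}\qquad \frac dN=1+O(n^{-1}).
\]

\subsection{Tensor Unfolding}

The unfolding $\Mat_s$ of a tensor is the matrix whose row index consists of the first $s$ indices and whose column index consists of the others. For $x\in(\R^n)^{\otimes q}$ and $0\le s\le q$, we abbreviate
\[
x_{(s)}\coloneqq\Mat_s(x)\in\R^{n^s\times n^{q-s}}.
\]
If $\tT$ is symmetric of order $p$, then $\ip a{\Mat_q(\tT)b}=\ip\tT{a\otimes b}$ does not change when $a,b$ are replaced by $\Pi a,\Pi b$. Hence
\begin{equation}\label{eq:block}
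\Mat_q(\tT)=\Phi_q(\tT)\oplus0\qquad\text{on }V\oplus V^\perp,
\end{equation}
where $\Phi_q(\tT)$ is a symmetric operator on $V$. Written in an orthonormal basis, it is the \emph{symmetric unfolding} of \citet{SMG}. We normalize by
\[
\kappa_n\coloneqq\sqrt{\frac{q!}{(p-1)!}}\;n^{(p-2)/4},\qquad
M\coloneqq\frac{\Phi_q(\tZ)}{\kappa_n},\qquad
\tau_n\coloneqq\frac\lambda{\kappa_n},\qquad
u\coloneqq v^{\otimes q}\in\bS .
\]
Then $\Phi_q(\tX)/\kappa_n=M+\tau_nuu^\top$. Since $\tZ=\sqrt{p/n}\,\Pi\tG$, one has, for $a,b\in V$,
\begin{equation}\label{eq:form}
\ip a{Mb}=\ell\,\ip\tG{\Pi(a\otimes b)},
\qquad \ell^2\coloneqq\frac p{n\kappa_n^2}=\frac1N\binom pq .
\end{equation}

\subsection{Useful Tools from Gaussian Analysis}

The first tool compares the maxima of two processes through their increments.

\begin{lemma}[Sudakov--Fernique Inequality]\label{lem:SF}
Let $(\xi_x)$ and $(\xi'_x)$ be centered Gaussian processes with continuous paths on a compact metric space, and let $f$ be a continuous deterministic function. If $\E(\xi_x-\xi_y)^2\le\E(\xi'_x-\xi'_y)^2$ for all $x,y$, then
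\[
\E\max_x\{\xi_x+f(x)\}\le\E\max_x\{\xi'_x+f(x)\}.
\]
\end{lemma}

See \citet{Vitale} or \citet[Theorem~2.2.3]{AT}. The second tool is a standard consequence of the first \citep[Theorem~7.3.1]{Vershynin}.

\begin{lemma}[Gaussian Matrix Norm]\label{lem:norm}
If $\Gamma\in\R^{j\times k}$ has independent $\mathcal N(0,1)$ entries, then $\E\|\Gamma\|_\op\le\sqrt j+\sqrt k$.
\end{lemma}

The third tool turns expectations into almost sure limits \citep[Theorem~5.6]{BLM}.

\begin{lemma}[Gaussian Concentration]\label{lem:conc}
If $g$ is a standard Gaussian vector and $f$ is a real $L$-Lipschitz function, then $\mathbb P(|f(g)-\E f(g)|\ge\varepsilon)\le2e^{-\varepsilon^2/(2L^2)}$ for all $\varepsilon>0$.
\end{lemma}

By~\eqref{eq:form}, $M$ is linear in $\tG$ and $\|M\|_\op\le\ell\|\tG\|$, with $\ell^2=O(n^{-q})$. So if the functions $f_n$ are Lipschitz for the operator norm, uniformly in $n$, then Lemma~\ref{lem:conc} and the Borel--Cantelli lemma give
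\begin{equation}\label{eq:conc}
f_n(M)-\E f_n(M)\to0\qquad\text{almost surely and in }L^1 .
\end{equation}

\section{Main Results}\label{sec:results}

We state the comparison first, then the phase transition that follows from it, and last the deterministic equivalent. Appendix~\ref{app:proofs} contains the proofs.

\subsection{Variance Identity and Gaussian Comparison}

The effect of the tensor symmetries is captured by one sum of squares.

\begin{proposition}[Variance Identity]\label{prop:variance}
For all $a,b\in V$,
\begin{equation}\label{eq:variance}
N\,\E\ip a{Mb}^2=\sum_{s=0}^q\binom qs^2\bigl\|a_{(s)}^\top b_{(s)}\bigr\|^2 .
\end{equation}
The term $s=0$ equals $\|a\|^2\|b\|^2$, and the term $s=q$ equals $\ip ab^2$.
\end{proposition}

Let $W$ be a GOE matrix on $V$: in any fixed orthonormal basis, its entries on and above the diagonal are independent centered Gaussians, of variance $2$ on the diagonal and $1$ above it. Then $\E\ip a{Wb}^2=\|a\|^2\|b\|^2+\ip ab^2$, which is the sum of the two extreme terms of~\eqref{eq:variance}. The middle terms are nonnegative, so they can be dropped in a lower bound.

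To dominate them in an upper bound, define a cubic map $F\colon V\to(\R^n)^{\otimes q}$ by
\[
F(x)\coloneqq\sum_{s=1}^{q-1}\binom qs^2\Mat_s^{-1}\bigl(x_{(s)}x_{(s)}^\top x_{(s)}\bigr).
\]
Let $g\in(\R^n)^{\otimes q}$ have independent $\mathcal N(0,1)$ entries, and consider three centered Gaussian processes on $\bS$:
\[
\xi^-_x\coloneqq\frac{\ip x{Wx}}{\sqrt N},\qquad
\xi_x\coloneqq\ip x{Mx},\qquad
\xi^+_x\coloneqq\frac{\ip g{2x+F(x)}}{\sqrt N}.
\]

\begin{proposition}[Gaussian Comparison]\label{prop:comparison}
For all $x,y\in\bS$,
\[
\E(\xi^-_x-\xi^-_y)^2\le\E(\xi_x-\xi_y)^2\le\E(\xi^+_x-\xi^+_y)^2 .
\]
\end{proposition}

The correction $F$ has almost no effect on the maximum. Indeed, the linear term $\ip gx$ reaches the order $n^{q/2}$, whereas $\ip g{F(x)}$ is controlled by the operator norms of $g_{(1)},\dots,g_{(q-1)}$, which are of order at most $n^{(q-1)/2}$. Its effect on the increments is essential, as the next example shows.

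\begin{example}[Rank-One Tensors]\label{ex:linear}
Take $x=w^{\otimes q}$ and $y=\tilde w^{\otimes q}$, for unit vectors $w,\tilde w$ with inner product $\gamma$. By~\eqref{eq:form}, $\E(\xi_x-\xi_y)^2=2\ell^2(1-\gamma^p)$. Without $F$, the increment of $\xi^+$ would have variance $8(1-\gamma^q)/N$. As $\gamma\to1$, the ratio of the two tends to $\frac12\binom pq$, which is $1$ for $p=2$ but $3$ for $p=4$.
\end{example}

\subsection{Phase Transition}

The following is the main theorem of \citet[Section~3.3]{SMG}, where $\tau_n=\tau>0$.

\begin{theorem}[Phase Transition]\label{thm:transition}
Let $\tX$ follow~\eqref{eq:model}, with $\lambda/\kappa_n\to\tau\in\R$. Let $\hat\lambda$ be the largest eigenvalue of $\Phi_q(\tX)$ and $\hat u$ any associated unit eigenvector. Then, almost surely,
\[
\frac{\hat\lambda}{\kappa_n}\to
\begin{cases}2&\text{if }\tau\le1,\\ \tau+\tau^{-1}&\text{if }\tau>1,\end{cases}
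\qquad\text{and}\qquad
\ip{\hat u}{v^{\otimes q}}^2\to
\begin{cases}0&\text{if }\tau\le1,\\ 1-\tau^{-2}&\text{if }\tau>1.\end{cases}
\]
The same holds with $\Mat_q(\tX)$ in place of $\Phi_q(\tX)$.
\end{theorem}

\begin{remark}[Spectral Norm]\label{rem:norm}
Since $-\tZ$ has the same law as $\tZ$, the theorem also applies to $-\tX$. For $\tau\ge0$, the smallest normalized eigenvalue thus tends to $-2$, with vanishing overlap. In particular, $\|M\|_\op\to2$ almost surely.
\end{remark}

\subsection{Deterministic Equivalent}

Theorem~\ref{thm:transition} needs no information on the bulk of the spectrum. For completeness, we show that the bulk results of \citet[Section~3.2]{SMG} also follow quickly from Proposition~\ref{prop:variance}. Let $\musc$ be the semicircle law on $[-2,2]$ and $\ssc(z)\coloneqq\int(x-z)^{-1}\musc(\mathrm dx)$.

\begin{theorem}[Deterministic Equivalent]\label{thm:DE}
Fix $z\in\mathbb C\setminus[-2,2]$ and let $Q(z)\coloneqq(M-zI)^{-1}$. For all deterministic sequences of operators $A$ on $V$ and vectors $a,b\in V$ with $\|A\|_\op,\|a\|,\|b\|\le1$, almost surely,
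\[
\frac1d\tr\bigl(A(Q(z)-\ssc(z)I)\bigr)\to0
\qquad\text{and}\qquad
a^\top\bigl(Q(z)-\ssc(z)I\bigr)b\to0 .
\]
Almost surely, the empirical spectral measure of $M$ tends weakly to $\musc$.
\end{theorem}

\begin{corollary}[Standard Unfolding]\label{cor:DE}
In the same sense, the resolvent of $\Mat_q(\tZ)/\kappa_n$ is equivalent to $\ssc(z)\Pi-z^{-1}(I-\Pi)$. Its limiting spectral distribution is $\frac1{q!}\musc+(1-\frac1{q!})\delta_0$.
\end{corollary}

\section{Discussion}\label{sec:discussion}

The comparison explains why the symmetries leave the Wigner formulas intact. They only add variance to the increments, so they cannot lower the expected leading eigenvalue. The added variance is significant only near tensors $x$ for which some $x_{(s)}$, with $0<s<q$, has a large singular value. The corresponding singular directions involve $O(n^{q-1})$ parameters, against the order $n^q$ for $V$, which is too few to raise the maximum. The cubic map expresses this in one inequality.

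Lemma~\ref{lem:SF} allows an arbitrary deterministic term, so the method also controls nonlinear features of the eigenvector. Appendix~\ref{app:recursive} uses this freedom to bound the operator norm of its unfolded error.

The argument is specific to Gaussian noise and uses the positivity in~\eqref{eq:variance}, so it is far less general than intrinsic freeness. We do not treat the other extensions considered by \citet{SMG}: equal-variance symmetric noise, multiple spikes and non-square unfoldings.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Variance Identity (Proposition~\ref{prop:variance})}\label{app:variance}

\begin{proof}
By~\eqref{eq:form}, the left-hand side of~\eqref{eq:variance} equals $\binom pq\ip{a\otimes b}{\Pi(a\otimes b)}$. As $a$ and $b$ are symmetric, symmetrizing $a\otimes b$ amounts to choosing which $q$ indices go to $a$:
\[
\binom pq\,\Pi(a\otimes b)_{i_1\cdots i_p}
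=\sum_{S\subset\{1,\dots,p\},\ |S|=q}a_{i_S}\,b_{i_{S^c}} .
\]
Exactly $\binom qs^2$ sets $S$ are obtained from $\{1,\dots,q\}$ by exchanging $s$ positions with $\{q+1,\dots,p\}$. For such a set, call $I$ and $J$ the two exchanged $s$-tuples of indices, and $K$ and $L$ the two remaining $(q-s)$-tuples. Its contribution to the inner product with $a\otimes b$ is
\[
\sum_{I,J,K,L}a_{IK}\,b_{JL}\,a_{JK}\,b_{IL}
=\sum_{K,L}\Bigl(\sum_Ia_{IK}\,b_{IL}\Bigr)^2
=\bigl\|a_{(s)}^\top b_{(s)}\bigr\|^2 .\qedhere
\]
\end{proof}

\subsection{Gaussian Comparison (Proposition~\ref{prop:comparison})}\label{app:comparison}

\begin{proof}
Write $x=b+a$ and $y=b-a$. Then $\ip ab=0$, $\|b\|\le1$ and $\xi_x-\xi_y=4\ip a{Mb}$. Proposition~\ref{prop:variance} gives
\begin{equation}\label{eq:increment}
N\,\E(\xi_x-\xi_y)^2=16\|a\|^2\|b\|^2+16\sum_{s=1}^{q-1}\binom qs^2\bigl\|a_{(s)}^\top b_{(s)}\bigr\|^2 .
\end{equation}
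The first term is $N\,\E(\xi^-_x-\xi^-_y)^2$, which proves the first inequality.

For the second, let $X=B+A$ and $Y=B-A$ be real matrices of the same size. The terms of even degree in $A$ cancel in
\[
XX^\top X-YY^\top Y=2\bigl(BB^\top A+AA^\top A+AB^\top B+BA^\top B\bigr).
\]
Taking the inner product with $X-Y=2A$ yields
\begin{align*}
\ip{X-Y}{XX^\top X-YY^\top Y}
&=4\bigl(\|A^\top B\|^2+\|A^\top A\|^2+\|AB^\top\|^2+\ip{AB^\top}{BA^\top}\bigr)\\
&\ge4\|A^\top B\|^2,
\end{align*}
because $|\ip{AB^\top}{BA^\top}|\le\|AB^\top\|^2$ by the Cauchy--Schwarz inequality. Apply this with $A=a_{(s)}$ and $B=b_{(s)}$ to each term of the sum in~\eqref{eq:increment}:
\begin{align*}
N\,\E(\xi_x-\xi_y)^2
&\le4\|x-y\|^2+4\ip{x-y}{F(x)-F(y)}\\
&\le\|2(x-y)+F(x)-F(y)\|^2=N\,\E(\xi^+_x-\xi^+_y)^2 .\qedhere
\end{align*}
\end{proof}

\subsection{Phase Transition (Theorem~\ref{thm:transition})}\label{app:transition}

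\begin{proof}
For $\theta\in\R$, let
\[
\Lambda(\theta)\coloneqq\lambda_{\max}(M+\theta uu^\top)=\max_{x\in\bS}\bigl\{\xi_x+\theta\ip ux^2\bigr\},
\]
and let $\Lambda^\pm(\theta)$ be the same maximum with $\xi^\pm$ in place of $\xi$. By Proposition~\ref{prop:comparison} and Lemma~\ref{lem:SF},
\begin{equation}\label{eq:sandwich}
\E\Lambda^-(\theta)\le\E\Lambda(\theta)\le\E\Lambda^+(\theta).
\end{equation}

\medskip\noindent\emph{Upper bound.}
For matrices $\Gamma,X$ with $\|X\|=1$, one has
$\ip\Gamma{XX^\top X}=\ip{\Gamma X^\top X}X\le\|\Gamma\|_\op\|X^\top X\|\le\|\Gamma\|_\op$.
Put $h\coloneqq\Pi g/\sqrt N$ and $x^\perp\coloneqq x-\ip ux\,u\in V$. Then, for all $x\in\bS$,
\begin{equation}\label{eq:upper}
\xi^+_x\le2\ip h{x^\perp}+R,
\qquad
R\coloneqq\frac1{\sqrt N}\Bigl(2|\ip gu|+\sum_{s=1}^{q-1}\binom qs^2\|g_{(s)}\|_\op\Bigr).
\end{equation}
Each $g_{(s)}$ in this sum has at most $n^{q-1}$ rows and columns, so $\E R=O(n^{-1/2})$ by Lemma~\ref{lem:norm}. Moreover, $N\|h\|^2$ has the law of $\chi_d^2$, with mean $d$ and variance $2d$. Thus $D\coloneqq\bigl|\|h\|-1\bigr|$ satisfies
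\[
\E D\le\E\bigl|\|h\|^2-1\bigr|\le\frac{|d-N|+\sqrt{2d}}N=O(n^{-1/2}).
\]
Writing $t=\|x^\perp\|\in[0,1]$, we get $\xi^+_x+\theta\ip ux^2\le\theta(1-t^2)+2t+2D+R$. By the definition~\eqref{eq:rho} of $\rho$, it follows that $\E\Lambda^+(\theta)\le\rho(\theta)+O(n^{-1/2})$.

\medskip\noindent\emph{Lower bound.}
Write $W$ in a fixed orthonormal basis starting with $u$. Its first column is independent of the lower right $(d-1)\times(d-1)$ block. Change the last $d-1$ basis vectors, as a function of that column only, so that its part below the diagonal becomes $(\chi_{d-1},0,\dots,0)$. By orthogonal invariance, the lower right block is still an independent GOE matrix, and we can repeat the operation on it. This produces a random orthonormal basis $e_0=u,e_1,\dots,e_{d-1}$ in which $W$ is tridiagonal, with centered diagonal entries and with $\ip{e_{j-1}}{We_j}$ distributed as $\chi_{d-j}$.

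Fix $t\in(0,1)$ and let $w\coloneqq\sum_{j=0}^{d-1}t^je_j$. Then $\ip uw=1$, and $\|w\|^2$ is deterministic and tends to $(1-t^2)^{-1}$. Since $\E\chi_k\le\sqrt k$ and $\E\chi_k\sim\sqrt k$, dominated convergence gives
\[
\frac{\E\ip w{Ww}}{\sqrt N}=2\sum_{j=1}^{d-1}t^{2j-1}\,\frac{\E\chi_{d-j}}{\sqrt N}\to\frac{2t}{1-t^2}.
\]
Evaluating at $x=w/\|w\|$ shows that $\liminf\E\Lambda^-(\theta)\ge\theta(1-t^2)+2t$. The supremum of the right-hand side over $t$ is $\rho(\theta)$.

\medskip\noindent\emph{Eigenvalue.}
By~\eqref{eq:sandwich} and the two bounds, $\E\Lambda(\theta)\to\rho(\theta)$. As $\Lambda(\theta)$ is $1$-Lipschitz in $M$, \eqref{eq:conc} shows that, almost surely, $\Lambda(\theta)\to\rho(\theta)$ for all rational $\theta$. Both $\Lambda$ and $\rho$ are $1$-Lipschitz in $\theta$. On the same event, therefore, $\Lambda(\theta_n)\to\rho(\theta)$ for every convergent real sequence $\theta_n\to\theta$. In particular, $\hat\lambda/\kappa_n=\Lambda(\tau_n)\to\rho(\tau)$.

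\medskip\noindent\emph{Overlap.}
Evaluating at $x=\hat u$ gives $\Lambda(\tau_n\pm\delta)\ge\Lambda(\tau_n)\pm\delta\ip u{\hat u}^2$ for every $\delta>0$, that is,
\[
\frac{\Lambda(\tau_n)-\Lambda(\tau_n-\delta)}\delta\le\ip u{\hat u}^2\le\frac{\Lambda(\tau_n+\delta)-\Lambda(\tau_n)}\delta .
\]
The function $\rho$ is differentiable on all of $\R$, with $\rho'(\tau)=0$ for $\tau\le1$ and $\rho'(\tau)=1-\tau^{-2}$ for $\tau\ge1$. Letting $n\to\infty$ and then $\delta\downarrow0$ yields $\ip u{\hat u}^2\to\rho'(\tau)$.

Finally, $\hat\lambda>0$ for large $n$ because $\rho\ge2$. By~\eqref{eq:block}, $\Mat_q(\tX)$ and $\Phi_q(\tX)$ then have the same leading eigenpairs.
\end{proof}

\subsection{Deterministic Equivalent (Theorem~\ref{thm:DE})}\label{app:DE}

Like \citet{SMG}, we use Gaussian integration by parts. Here the terms due to symmetry are bounded all together, by positivity.

\begin{proof}
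For a deterministic operator $B$ on $V$, define
\[
\mathcal S(B)\coloneqq\E[MBM],\qquad\mathcal R(B)\coloneqq\mathcal S(B)-N^{-1}\tr(B)\,I .
\]
By Proposition~\ref{prop:variance}, for $a,b\in V$,
\[
\ip a{\mathcal R(bb^\top)a}=\frac1N\sum_{s=1}^q\binom qs^2\bigl\|a_{(s)}^\top b_{(s)}\bigr\|^2\ge0 .
\]
The sum of $\|a_{(s)}^\top b_{(s)}\|^2$ over $b$ in an orthonormal basis of $V$ is at most the sum over an orthonormal basis of $(\R^n)^{\otimes q}$. The latter is the trace of a quadratic form in $b$, and the canonical basis shows that it equals $n^{q-s}\|a\|^2$. Diagonalizing a real symmetric $B$, we deduce that
\begin{equation}\label{eq:remainder}
\|\mathcal R(B)\|_\op\le\frac{\|B\|_\op}N\sum_{s=1}^q\binom qs^2n^{q-s}=O(n^{-1})\,\|B\|_\op .
\end{equation}
Up to a factor $2$, this extends to complex symmetric $B$ by taking real and imaginary parts.

Suppose first that $\eta\coloneqq\Im z>0$. Then $\|Q\|_\op\le\eta^{-1}$, and $Q$ is an $\eta^{-2}$-Lipschitz function of $M$ in operator norm. Write $M=\sum_k\tG_kM_k$, where the $\tG_k$ are the entries of $\tG$ and the $M_k$ are deterministic, so that $\mathcal S(B)=\sum_kM_kBM_k$. Integration by parts gives
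\[
I+z\,\E Q=\E[MQ]=-\sum_k\E[M_kQM_kQ]=-\E[\mathcal S(Q)Q].
\]
Let $m_n\coloneqq N^{-1}\E\tr Q$. By~\eqref{eq:conc}, $\E|N^{-1}\tr Q-m_n|\to0$. Together with~\eqref{eq:remainder}, this yields
\begin{equation}\label{eq:dyson}
\|I+(z+m_n)\,\E Q\|_\op\to0 .
\end{equation}
Taking traces shows that every limit point $m$ of the bounded sequence $(m_n)$ satisfies $m^2+zm+1=0$ and $\Im m\ge0$. The two roots are nonreal and have product $1$, so only one qualifies, namely $\ssc(z)$. Hence $z+m_n\to-1/\ssc(z)$, and~\eqref{eq:dyson} gives $\|\E Q-\ssc(z)I\|_\op\to0$. The two almost sure limits follow from~\eqref{eq:conc}. The weak convergence follows from the Stieltjes continuity theorem: probability measures converge weakly almost surely to $\musc$ if their Stieltjes transforms converge almost surely to $\ssc(z)$ at each $z$ with $\Im z>0$ \citep[Section~2.4]{Tao}.

The case $\Im z<0$ follows by conjugation. For real $z\notin[-2,2]$, Remark~\ref{rem:norm} gives $\limsup\|Q(z)-Q(z+i\eta)\|_\op\le\eta/(|z|-2)^2$ almost surely, and we let $\eta\downarrow0$ along a sequence.
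\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:DE}]
By~\eqref{eq:block}, the resolvent is $Q(z)\oplus(-z^{-1}I)$ on $V\oplus V^\perp$. Apply Theorem~\ref{thm:DE} to the first block and use $d/n^q\to1/q!$.
\end{proof}

\section{Recursive Unfolding}\label{app:recursive}

To estimate $v$ itself, \citet{MR} proposed to unfold the eigenvector $\hat u$ once more. \citet[Appendix~D]{SMG} conjectured that the overlap of this estimator jumps from $0$ to $1$ at $\tau=1$. They reduced the case $\tau>1$ to an operator norm estimate on the error $\hat u^\perp$, which they left open. We obtain that estimate by adding one term to the comparison. The case $\tau\le1$ of the conjecture is not addressed here.

\begin{theorem}[Exact Recovery]
In the setting of Theorem~\ref{thm:transition}, let $q\ge2$ and $\tau>1$, and let $\hat v$ be a leading unit left singular vector of $\hat u_{(1)}$. Then $|\ip{\hat v}v|\to1$ almost surely.
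\end{theorem}

\begin{proof}
We keep the notation of Appendix~\ref{app:transition}. For $x\in\bS$, let $t=\|x^\perp\|$ and $\sigma=\sigma(x)\coloneqq\|(x^\perp)_{(1)}\|_\op$, so that $0\le\sigma\le t\le1$. Splitting the leading singular component off $(x^\perp)_{(1)}$ gives
\[
\ip h{x^\perp}\le\sigma\|h_{(1)}\|_\op+\sqrt{t^2-\sigma^2}\,\|h\|
\le\|h_{(1)}\|_\op+t-\frac{\sigma^2}2+D .
\]
Since $\Pi g$ is an average of tensors with the same law as $g$, Lemma~\ref{lem:norm} gives $\E\|h_{(1)}\|_\op=O(n^{-1/2})$. By~\eqref{eq:upper}, Proposition~\ref{prop:comparison} and Lemma~\ref{lem:SF}, the quantity
\[
\tilde\Lambda\coloneqq\max_{x\in\bS}\bigl\{\xi_x+\tau_n\ip ux^2+\sigma(x)^2\bigr\}
\]
therefore satisfies $\E\tilde\Lambda\le\rho(\tau_n)+O(n^{-1/2})$. It is $1$-Lipschitz in $M$, so $\limsup\tilde\Lambda\le\rho(\tau)$ almost surely by~\eqref{eq:conc}. On the other hand, $\tilde\Lambda\ge\Lambda(\tau_n)+\sigma(\hat u)^2$ and $\Lambda(\tau_n)\to\rho(\tau)$. Hence $\sigma(\hat u)\to0$ almost surely.

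Let $r\coloneqq\ip u{\hat u}$. In operator norm, $\hat u_{(1)}$ is at distance $\sigma(\hat u)$ from the rank-one matrix $r\,v\,(v^{\otimes(q-1)})^\top$. Thus
\[
|r|-\sigma(\hat u)\le\|\hat u_{(1)}\|_\op=\|\hat v^\top\hat u_{(1)}\|\le|r|\,|\ip{\hat v}v|+\sigma(\hat u).
\]
The claim follows because $r^2\to1-\tau^{-2}>0$.
\end{proof}

\end{document}
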